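# Stability and Generalization of Learning Algorithms that Forget Most of Their Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a black-box generalization bound for iterative algorithms that reuse their training data. The hypothesis concerns only their behavior on fresh data: after $\tau$ fresh examples, the iterate retains at most $K$ nats of information about its starting point. The loss is an arbitrary bounded function, and the algorithm need not converge or mix.

Suppose that such an algorithm has a $d$-bit state and reads $T$ examples, drawn with replacement from a sample of size $n\gtrsim \tau K+\tau^2\log(ndT)$. We show that, once $O(\tau\log(ndT))$ examples are set aside, its output carries only $O(K+\log(ndT))$ nats about the sample. Its generalization gap is therefore $\tilde O(\sqrt{(K+1)/n}+\tau/n)$, with model size and training time entering only through logarithms. Three constructions show that the dependence of the sample size on $K$, $T$ and $d$ is necessary up to logarithmic factors in $n$. For mini-batch SGD with a tiny perturbation, the bound replaces the number of parameters by the dimension of a subspace that contains the nonconvexity of the population risk.

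## 1 Introduction

Large models are often trained by many passes of a stochastic method over the same examples. A single pass is comparatively easy to analyze, because each example is independent of the model that reads it. That independence is lost in the second pass, and we know only in special cases when further passes are harmless.

Algorithmic stability [2] is the usual substitute for independence. Hardt, Recht and Singer [11] proved that SGD is stable on smooth nonconvex losses when its step sizes decay like $1/t$. Charles and Papailiopoulos [4] pointed out that such steps can be too small for convergence. They deduced stability instead from a black-box property of the optimizer: convergence to a global minimizer of an empirical risk with Polyak–Łojasiewicz or quadratic growth geometry. They asked for black-box results that cover general nonconvex losses. They also asked why the sampling in SGD might help it to generalize.

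This paper gives such a result. We replace convergence by *forgetting*: most of the information in the initialization disappears when the algorithm is run on fresh examples. The algorithm may remember some things forever, such as which of many basins it occupies. We show that what it remembers about its initialization on fresh data bounds what it can memorize about a reused training set. Random sampling of the examples is the mechanism behind this implication.

**Our contribution.** Suppose that $\tau$ fresh examples leave at most $K$ nats of the starting state, and that the state has $d$ bits. Let $\Lambda=\log(ndT/\delta)$. If

$$n\gtrsim \tau K+\tau^2\Lambda,$$

then the model obtained after $T$ reads has, with probability $1-O(\delta)$, generalization gap

$$O\left(\sqrt{\frac{K+\Lambda}{n}}+\frac{\tau\Lambda}{n}\right).$$

This is the classical bound for a finite hypothesis class, with the description length $d$ replaced by the memory $K$. It stays informative when $d$ and $T$ are exponential in a power of $n$. Nothing is assumed about the empirical risk or about the dynamics on the training set. If forgetting survives fixing a fraction $\alpha$ of the examples, the term $\tau^2\Lambda$ improves to $\tau\Lambda/\alpha$.

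We verify the hypothesis for perturbed mini-batch SGD on population risks that are arbitrarily nonconvex along a subspace. The resulting bound depends on the ambient dimension and on the size of the perturbation only logarithmically.

We also show that the threshold is sharp up to logarithmic factors in $n$. Forgetful algorithms can overfit once any one of $\tau K$, $\tau^2\log T$ and $\tau^2\log d$ exceeds $n$ by such a factor. In two of the three constructions, the algorithm is plain SGD on a smooth loss.

**Prior work.** The closest results treat training as a Markov chain on a fixed data set. Farghly and Rebeschini [7] and Zhu et al. [20] obtain time-uniform stability on nonconvex losses from ergodicity supplied by added noise. Without that noise, the nonconvex bound in [20] does not vanish as $n$ grows. Chandramoorthy et al. [3] study the stability of long-run statistics of training. Harel et al. [12] need no mixing, but require a stationary distribution of Gibbs form. These hypotheses concern the dynamics on the training set, whereas ours concerns a short run on the population.

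Recent analyses of multi-pass SGD for particular problem classes include [6, 18], and [17] shows that it can overfit rapidly. Nakkiran, Neyshabur and Sedghi [14] observed empirically that training on reused data often tracks training on fresh data.

Our stability notion is a variant of the approximate max-information of Dwork et al. [5]; see also [19]. Information bounds for iterative methods commonly add up a cost over the steps [15], as does Blanc's analysis of subsampling in adaptive data analysis [1]. In our proof the information contracts. The device of choosing between two candidate blocks of examples resembles the supersample of Steinke and Zakynthinou [16].

## 2 Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathcal D$, and write $z_A=(z_i)_{i\in A}$. The loss $\ell(w;z)$ takes values in $[0,1]$. The population and empirical risks are

$$R[w]=\mathbb E_{z\sim\mathcal D}\,\ell(w;z),\qquad R_S[w]=\frac1n\sum_{i=1}^n\ell(w;z_i).$$

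Logarithms are natural unless marked, $C$ denotes absolute constants, and all maps are measurable.

An *iterative algorithm* has a state space $\mathcal W$, a fixed initial state, a batch size $m$, and an update

$$w\leftarrow G(w;z^1,\dots,z^m;\xi),$$

where $\xi$ is internal randomness drawn anew at each iteration. The state includes any auxiliary variables, such as momentum. We count time in examples read, so all times are multiples of $m$.

In a *one-pass run*, each example is a fresh draw from $\mathcal D$. We write $P_\tau(w,\cdot)$ for the law of its state at time $\tau$ when it starts from $w$. In the *multi-pass run*, each example is $z_i$ for an independent uniform index $i\in[n]$. We write $w_T$ for its state at time $T$.

**Definition 2.1 (Forgetfulness).** For $K\ge0$, an algorithm is *$(\tau,K)$-forgetful* if there is a probability measure $\nu$ on $\mathcal W$ such that

$$P_\tau(w,A)\le e^K\nu(A)+\tfrac1{16}\qquad\text{for all } w\in\mathcal W,\ A\subseteq\mathcal W.$$

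More generally, let $P_{U,\zeta}(w,\cdot)$ be the law at time $\tau$ when the examples in positions $U\subseteq[\tau]$ are set to values $\zeta$ and the rest are fresh. The algorithm is forgetful with *tolerance* $q\in\{0,\dots,\tau-1\}$ if the same inequality holds for $P_{U,\zeta}$, with some measure $\nu_{U,\zeta}$, for all $|U|\le q$ and all $\zeta$.

Every forgetful algorithm has tolerance $0$. The case $K=0$ is mixing in total variation. At the other extreme, every algorithm with $e^K$ states is $(\tau,K)$-forgetful.

Forgetfulness cannot imply uniform stability, since a one-bit machine can record whether a particular example has ever appeared. We use the following notion instead.

**Definition 2.2 (Information Stability).** The output $w_T$ is *$(k,H,\delta)$-information stable* if there is a random set $I\subseteq[n]$ with $|I|\le k$, independent of $S$ but possibly dependent on the run, such that every measurable set $\mathcal E$ satisfies

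$$\Pr[(I,w_T,z_{I^c})\in\mathcal E]\le e^H\Pr[(I,w_T,\tilde z_{I^c})\in\mathcal E]+\delta .$$

Here $\tilde z_1,\dots,\tilde z_n$ are draws from $\mathcal D$ that are independent of everything else.

For $k=0$ this is a bound on approximate max-information [5]. We will also use Hoeffding's inequality for U-statistics.

**Lemma 2.3 ([13]).** Let $f$ be a $[0,1]$-valued function of $b$ examples. Let $\hat f$ be its average over all ordered $b$-tuples of distinct positions in an i.i.d. sample of size $N\ge b$. Then each of the events $\hat f\ge\mathbb Ef+t$ and $\hat f\le \mathbb Ef-t$ has probability at most $\exp(-2\lfloor N/b\rfloor t^2)$.

## 3 Stability of Forgetful Algorithms

### 3.1 Information Stability

Fix $T\ge1$, $d\ge 1$ and $0<\delta\le1/4$, and put $\Lambda=\log(ndT/\delta)$. The following is our main result.

**Theorem 3.1.** There are absolute constants $C_0$ and $C$ with the following property. Let an algorithm with $|\mathcal W|\le2^d$ be $(\tau,K)$-forgetful with tolerance $q$, and suppose that

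$$n\ge C_0\,\tau\left(K+\frac{\tau\Lambda}{q+1}\right).\tag{1}$$

Then $w_T$ is $(C\tau\Lambda,\ 2K+C\Lambda,\ \delta)$-information stable.

The proof, in Appendix A.1, alternates between two implications. If the state knows little about most of the sample, then most of the next few blocks of $\tau$ examples behave like fresh ones. If most of these blocks behave like fresh ones, then the state again knows little about most of the sample.

The second implication is the main step. We generate each block by drawing two candidates and tossing a coin. Since the examples are independent, the information that the state has about the two candidates adds up to at most its total information. With probability at least $1/2$, the block that is read accounts for at most half of the total. Forgetting then replaces the total by that half plus $K$. Starting from the trivial bound $d$, about $\log d$ halvings suffice.

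### 3.2 Generalization Bounds

Information stability gives a bound for a single trained model. The bound improves when the training loss is small.

**Theorem 3.2.** Under the hypotheses of Theorem 3.1, with probability at least $1-2\delta$,

$$\big|R[w_T]-R_S[w_T]\big|\le C\left(\sqrt{\frac{R_S[w_T]\,(K+\Lambda)}{n}}+\frac{K+\tau\Lambda}{n}\right).$$

*Proof.* Take $I$ and $H$ from Theorem 3.1. By (1), $N=|I^c|\ge n/2$. Put $t=H+\log(2/\delta)$.

By Bernstein's inequality, the average loss $\hat R$ of a fixed model on $N$ fresh examples satisfies $|R-\hat R|\le\sqrt{2Rt/N}+t/N$, except with probability $2e^{-t}$. By Definition 2.2, this holds for $w_T$ on $z_{I^c}$, except with probability $2\delta$. Solving the inequality gives $|R-\hat R|\le C(\sqrt{\hat Rt/N}+t/N)$. Finally, $\hat R\le2R_S$ and $|\hat R-R_S|\le|I|/n$. ∎

The theorem also transfers guarantees from one-pass training to multi-pass training. Write $P_k\varphi(w)=\int\varphi\,dP_k(w,\cdot)$.

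**Corollary 3.3.** Under the same hypotheses, let $\varphi:\mathcal W\to[0,1]$ and $k\le n/2$. With probability at least $1-2\delta$,

$$\big|\mathbb E[\varphi(w_{T+k})\mid S,w_T]-P_k\varphi(w_T)\big|\le C\left(\sqrt{\frac{k(K+\Lambda)}n}+\frac{k(k+\tau\Lambda)}{n}\right).$$

*Proof.* The next $k$ indices are distinct and avoid $I$, except with probability $k(k+|I|)/n$. Conditioned on this event, the expectation is a U-statistic of order $k$ in $z_{I^c}$. Its kernel is determined by $w_T$ and has population mean $P_k\varphi(w_T)$. Apply Lemma 2.3 with failure probability $\delta e^{-H}$, and then Definition 2.2. ∎

For example, suppose that $k$ fresh examples bring the expected population risk below $\epsilon$ from every starting point. Taking $\varphi=R$ shows that the multi-pass run keeps this guarantee, up to the displayed error.

Because $d$ enters only through its logarithm, real parameters can be discretized very finely.

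**Corollary 3.4.** Let $\mathcal W$ lie in a ball of radius $D$ in $\mathbb R^p$. Suppose that $\ell$ is $L$-Lipschitz in $w$ and that $G$ is $\Gamma$-Lipschitz in $w$, with $\Gamma\ge1$. Then Theorem 3.2 holds without the finiteness assumption, with

$$d=\big\lceil p\log_2\big(1+2nLD(T+1)\Gamma^T\big)\big\rceil .$$

In this case $\Lambda=O\big(\log(npT/\delta)+\log\log(3+\Gamma+LD)\big)$.

The proof is in Appendix A.2.

## 4 Forgetful Algorithms in Practice

### 4.1 Channel Capacity and Metastability

A one-pass run is a channel from the starting state $X$ to the state $X_\tau$ at time $\tau$. Its capacity is $\mathrm{Cap}(\tau)=\sup I(X;X_\tau)$, where the supremum of the mutual information is over all laws of $X$.

**Lemma 4.1.** An algorithm with finitely many states is $(\tau,K)$-forgetful with $K=16(\mathrm{Cap}(\tau)+1)$.

*Proof.* The capacity-achieving output law $\nu$ satisfies $\mathrm{KL}(P_\tau(w,\cdot)\,\|\,\nu)\le\mathrm{Cap}(\tau)$ for every $w$ [10, Theorem 4.5.1]. Under $P_\tau(w,\cdot)$, the negative part of the log-likelihood ratio has mean at most $1$. Its positive part therefore has mean at most $\mathrm{Cap}(\tau)+1$. By Markov's inequality, it exceeds $K$ with probability at most $1/16$. ∎

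A second criterion is immediate. Suppose that there are probability measures $\nu_1,\dots,\nu_N$ with

$$P_\tau(w,A)\le\sum_{c=1}^N\nu_c(A)+\tfrac1{16}\qquad\text{for all } w, A.\tag{2}$$

Then their average shows that the algorithm is $(\tau,\log N)$-forgetful. This covers an algorithm that settles by time $\tau$ into one of $N$ local equilibria. The time needed to move between those equilibria plays no role and may be infinite.

### 4.2 SGD with Few Nonconvex Directions

Let $\mathcal W$ be the ball of radius $D$ about the origin of $\mathbb R^p$. Suppose that each $\ell(\cdot;z)$ has a $\beta$-Lipschitz gradient on $\mathbb R^p$, and that on $\mathcal W$ it is $L$-Lipschitz with values in $[0,1]$. We assume the following about the population risk alone.

**Assumption 1.** There is an orthogonal projection $\Pi$ of rank $p_0$ such that $R[w]+\frac\beta2\|\Pi w\|^2$ is $\mu$-strongly convex on $\mathbb R^p$, where $0<\mu\le\beta$.

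This holds, for instance, if $R[w]=h(\Pi w)+\frac\mu2\|w\|^2$ for any $\beta$-smooth function $h$. The risk may thus have many local minima, saddle points and flat regions. The individual losses may be nonconvex in every direction. Uniform convergence can fail when $p\gg n$, even for $p_0=0$: add a quadratic to the smooth examples of [8].

The algorithm, which does not know $\Pi$, is

$$w\leftarrow\mathrm{Proj}_{\mathcal W}\Big(w-\frac\gamma m\sum_{j=1}^m\nabla\ell(w;z^j)+\rho\,\xi\Big),\qquad\xi\sim N(0,I_p).\tag{3}$$

**Theorem 4.2.** Suppose that Assumption 1 holds, $0<\gamma\le\mu/(4\beta^2)$ and $0<\rho\le D$. Put $\kappa=\beta/\mu$ and $\lambda=\log\frac{D}{\rho\gamma\mu}$. Then (3) is $(\tau,K)$-forgetful with tolerance $q$, where

$$\tau=O\Big(\frac{m\lambda}{\gamma\mu}\Big),\qquad K=O(\kappa p_0\lambda^2),\qquad q=\Big\lfloor\frac{\tau}{8\kappa}\Big\rfloor .$$

The proof is in Appendix A.3. Corollary 3.4, with $\Gamma=2$, now gives the following bound.

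**Corollary 4.3.** In this setting, if $n\ge C\kappa\tau(p_0\lambda^2+\Lambda)$, then with probability at least $1-2\delta$,

$$\big|R[w_T]-R_S[w_T]\big|\le C\left(\sqrt{\frac{\kappa p_0\lambda^2+\Lambda}{n}}+\frac{m\lambda\Lambda}{\gamma\mu n}\right).$$

**Remark 4.1.** The perturbation enters only through $\log(1/\rho)$. One may take $\rho=D(np)^{-100}$, whereas the bounds for Langevin dynamics in [7, 12] deteriorate at least polynomially as the noise vanishes. Up to logarithms, batch size and step size enter only through $m/\gamma$. The bound requires forgetting within a fraction of an epoch, which a full-batch method cannot do.

## 5 The Instability of Algorithms Beyond the Threshold

For $q=0$, condition (1) asks that $n$ dominate $\tau K$, $\tau^2\log T$ and $\tau^2\log d$. Each requirement is necessary up to logarithmic factors in $n$.

**Theorem 5.1.** Let $n$ be sufficiently large, and let $\tau$ be an integer with $100\log n\le\tau\le\sqrt n$. In each case below there are a distribution, a loss, a time $T$ and a $(5\tau,K)$-forgetful algorithm with at most $2^d$ states such that

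$$\Pr\big[R[w_T]-R_S[w_T]\ge\tfrac13\big]\ge\tfrac12 .$$

**Case 1:** $d,T\le n^3$ and $K=O(n\log^2n/\tau)$.

**Case 2:** $K=0$, $d\le n^3$ and $\log T=O(n\log n/\tau^2)$.

**Case 3:** $K=0$, $T\le n^3$ and $\log d=O(n\log^2n/\tau^2)$.

In Cases 1 and 2 the algorithm is SGD with batch size one, a constant step size and no added noise. Its loss is $O(1)$-Lipschitz and $O(1)$-smooth, and its state space is a finite invariant set.

The first two algorithms detect repeated examples and stop forgetting when repeats become frequent. The third hides its memory under one-time pads taken from the data. On fresh examples its state is exactly uniform after every iteration. On reused examples some pads cancel, and the memory reappears. The proofs are in Appendix A.4.

## 6 Conclusion

For iterative algorithms that sample with replacement, limited memory of the initialization on fresh data implies limited memory of the training set. The implication holds for every bounded loss and needs neither convergence nor mixing. We have determined, up to logarithmic factors, the sample size at which it begins. Several questions remain.

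**Forgetting in neural networks:** We have not verified Definition 2.1 for deep networks. It requires forgetting from every state, and a version that uses only the states visited in training would be easier to test.

**Random reshuffling:** Our proof uses independent indices. We do not know whether Theorem 3.1 holds when each epoch is a random permutation of the sample.

**Positive tolerance:** Theorem 5.1 concerns $q=0$. When $q$ is proportional to $\tau$, the requirement $n\gtrsim\tau K$ may be stronger than necessary.

## References

[1] G. Blanc. Subsampling suffices for adaptive data analysis. STOC, 2023.

[2] O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.

[3] N. Chandramoorthy, A. Loukas, K. Gatmiry and S. Jegelka. On the generalization of learning algorithms that do not converge. NeurIPS, 2022.

[4] Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. ICML, 2018. arXiv:1710.08402.

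[5] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

[6] Z. Fan and L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.

[7] T. Farghly and P. Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. NeurIPS, 2021.

[8] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

[9] C. Foias and G. Prodi. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. Rend. Sem. Mat. Univ. Padova, 1967.

[10] R. Gallager. *Information Theory and Reliable Communication.* Wiley, 1968.

[11] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

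[12] I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[14] P. Nakkiran, B. Neyshabur and H. Sedghi. The deep bootstrap framework: Good online learners are good offline generalizers. ICLR, 2021.

[15] G. Neu, G. K. Dziugaite, M. Haghifam and D. M. Roy. Information-theoretic generalization bounds for stochastic gradient descent. COLT, 2021.

[16] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[17] S. Vansover-Hager, T. Koren and R. Livni. Rapid overfitting of multi-pass SGD in stochastic convex optimization. ICML, 2025.

[18] S. Vary, T. Farghly, I. Kuzborskij and P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989, 2026.

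[19] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[20] L. Zhu, M. Gürbüzbalaban, A. Raj and U. Şimşekli. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. NeurIPS, 2023.

## A Omitted Proofs

### A.1 Proof of Theorem 3.1

Set

$$u=\log(10n^2T/\delta),\qquad J=\lceil200u+5\log_2d\rceil,\qquad H=2K+9u.$$

Both $u$ and $J$ are $O(\Lambda)$, and $q+1\le\tau$. For large $C_0$, condition (1) therefore gives

$$n\ge\frac{2880\,J\tau^2}{q+1},\qquad n\ge3200\,\tau(H+u).\tag{4}$$

**The schedule.** Write $T=T_0+\bar rJ\tau$ with $0\le T_0<J\tau$. Window $0$ consists of the first $T_0$ reads. Each of the windows $1,\dots,\bar r$ consists of $J$ blocks of $\tau$ reads. Window $\bar r+1$ is empty.

Window $0$ has one *slot* for each read. Each later block has two *candidates* of $\tau$ slots each, and a fair bit selects the candidate that is read. Every slot holds an independent uniform index in $[n]$. This produces the multi-pass run. The slots and bits form the *schedule*, which is independent of $S$ and of the internal randomness. Let $I_r$ be the set of indices in the slots of window $r$.

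For $1\le r\le\bar r$, a slot of window $r$ is *frozen* if its index occurs in another slot of window $r-1$, $r$ or $r+1$. Otherwise it is *free*. A block is *clean* if its two candidates together have at most $q$ frozen slots. Let $E_r$ be the set of indices in the frozen slots of window $r$, with $E_0=E_{\bar r+1}=\emptyset$. Put

$$\bar E_r=E_r\cup E_{r+1},\qquad O_r=[n]\setminus(I_r\cup E_{r+1}).$$

The free indices of window $r$ are distinct. They avoid both $\bar E_r$ and $O_r$, and they belong to $O_{r-1}$.

**Lemma A.1.** Except with probability $2^{-J/40}$, at most $J/20$ blocks of a given window are not clean.

*Proof.* Reveal the slots of the two neighboring windows, and then reveal the $2J\tau$ slots of the given window in order. Each of these repeats a revealed index with conditional probability at most $6J\tau/n$. The number of repeats is thus dominated by a binomial variable with mean $12J^2\tau^2/n$.

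The window has at most twice as many frozen slots as repeats. So if more than $J/20$ blocks are not clean, there are more than $t=J(q+1)/40$ repeats. By (4), $t$ is at least six times the mean. The Chernoff bound gives probability at most $2^{-t}$. ∎

**Information densities.** Fix the schedule. Let $x$ be the state at some time, and let $B,E\subseteq[n]$ be disjoint. The conditional law of $z_B$ given $(x,z_E)$ has density

$$h(x,z_E;z_B)=\frac{\Pr[x\mid z_E,z_B]}{\Pr[x\mid z_E]}$$

with respect to $\mathcal D^B$. We set $h=1$ where the denominator vanishes, so that $h$ always integrates to one in its last argument. Let $\iota(B\mid x,z_E)$ be $\log h$ evaluated at the realized values. For every $f\ge0$,

$$\mathbb E\big[e^{-\iota(B\mid x,z_E)}f(x,z_E,z_B)\big]\le\mathbb E\,f(x,z_E,\tilde z_B),\tag{5}$$

where $\tilde z_B$ is fresh. The function $f$ may also depend on internal randomness drawn after $x$.

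Let $y_r$ be the state at the end of window $r$, and define

$$V_r=\iota(O_r\mid y_r,z_{\bar E_r}).$$

We have $V_0=0$, because $y_0$ depends on the sample only through $z_{I_0}$. Nothing else about window $0$ is used.

**Successful blocks.** Consider a clean block that moves the state from $x$ to $x'$. Let $U$ be the frozen positions of its selected candidate, and let $\zeta$ be the examples in those positions. The block *succeeds* if

$$P_{U,\zeta}(x,\{x'\})\le2e^K\nu_{U,\zeta}(\{x'\}),$$

and it *fails* otherwise. A block that is not clean neither succeeds nor fails.

Let $A$ be the set of failing values of $x'$. Definition 2.1 gives $P_{U,\zeta}(x,A)\le\frac12P_{U,\zeta}(x,A)+\frac1{16}$. Hence a clean block whose free examples are fresh fails with probability at most $1/8$.

**Lemma A.2.** For $1\le r\le\bar r$, the probability that $V_{r-1}\le H$ and more than $J/5$ blocks of window $r$ fail is at most $Je^{-u}+e^{-J/200}$.

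*Proof.* Condition on all the bits, on the slots of the windows before $r$, and on the set of frozen slots of window $r$ together with their indices. This determines $O_{r-1}$, $\bar E_{r-1}$ and the clean blocks of window $r$. The conditioning is unchanged if a permutation of $O_{r-1}$ is applied to the indices in windows $r,r+1,\dots$. Hence the free slots of window $r$ hold a uniformly random sequence of distinct elements of $O_{r-1}$.

For a clean block $j$, let $\pi_j$ be its probability of failure given $S$ and given the indices read and the internal randomness used before it. Let $O$ be the set of indices in $O_{r-1}$ that have not yet been read in this window. Then $|O|\ge n-4J\tau\ge n/2$. The number $\pi_j$ is a U-statistic of order at most $\tau$ in $z_O$. Its kernel is the probability of failure as a function of the free examples. This kernel is determined by the current state and the frozen examples.

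Suppose that we keep $(y_{r-1},z_{\bar E_{r-1}})$ and run window $r$ with $z_{O_{r-1}}$ replaced by a fresh copy. The examples indexed by $O$ are then independent of the kernel, whose mean is at most $1/8$. Lemma 2.3 with $t=1/40$ shows that $\pi_j>3/20$ has probability at most $e^{-n/(3200\tau)}$ in this experiment. By (5) and (4), the actual run satisfies

$$\Pr[V_{r-1}\le H,\ \pi_j>3/20]\le e^{H-n/(3200\tau)}\le e^{-u}.$$

In the actual run, the differences $\mathbf 1\{j\text{ fails}\}-\pi_j$ over the clean blocks form a martingale difference sequence. By the Azuma–Hoeffding inequality, their sum exceeds $J/20$ with probability at most $e^{-J/200}$. Since $3/20+1/20=1/5$, a union bound completes the proof. ∎

**Lemma A.3.** For $1\le r\le\bar r$, the probability that at least $3J/4$ blocks of window $r$ succeed and $V_r>H$ is at most $5J^2e^{-u}+e^{-J/200}$.

*Proof.* Write $E=\bar E_r$. Let $x_0,\dots,x_J$ be the states at the block boundaries of the window. Let $B_j^0$ and $B_j^1$ be the free indices of the two candidates for block $j$, and let $\sigma_j$ be its bit. Set

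$$A_J=O_r,\qquad A_{j-1}=A_j\cup B^0_j\cup B^1_j.$$

These unions are disjoint, and all the sets avoid $E$. Define

$$X_j=\iota(A_j\mid x_j,z_E),\qquad Y_j^s=\iota(B_j^s\mid x_{j-1},z_{E\cup A_j}),$$

and let $h_j$ be the density that defines $X_j$. Note that $X_J=V_r$. We claim that, for every fixed schedule,

- **(a)** $\mathbb E\,e^{X_0}\le2^d$;
- **(b)** $\mathbb E\,e^{X_j-X_i}\le1$ whenever $i<j$;
- **(c)** $\mathbb E\,e^{Y_j^0+Y_j^1-X_{j-1}}\le1$;
- **(d)** $\mathbb E\big[e^{X_j-Y_j^{\sigma_j}}\mathbf 1\{j\text{ succeeds}\}\big]\le2e^K$.

For (a), we have $e^{X_0}\le1/\Pr[x_0\mid z_E]$, and the right side has mean at most $|\mathcal W|$.

For (b), the state $x_j$ is computed from $x_i$, $z_E$, $z_{A_i\setminus A_j}$ and later internal randomness. By (5), the factor $e^{-X_i}$ lets us replace $z_{A_i}$ by a fresh copy. After this replacement, $\tilde z_{A_j}$ is independent of $(x_j,z_E)$. Thus $h_j(x_j,z_E;\tilde z_{A_j})$ has mean one.

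For (c), the factor $e^{-X_{j-1}}$ lets us replace $z_{A_{j-1}}$ by a fresh copy. Given $(x_{j-1},z_E,\tilde z_{A_j})$, the two remaining densities are evaluated at the independent fresh vectors $\tilde z_{B_j^0}$ and $\tilde z_{B_j^1}$. Their product has mean one.

For (d), we may assume that the block is clean. The factor $e^{-Y_j^{\sigma_j}}$ lets us replace the free examples of the selected candidate by fresh ones, while keeping $(x_{j-1},z_E,z_{A_j})$. The next state then has conditional law $P_{U,\zeta}(x_{j-1},\cdot)$, where $\zeta$ is a function of $z_E$. By the definition of success, the expectation in (d) is at most

$$2e^K\,\mathbb E\sum_{x\in\mathcal W}\nu_{U,\zeta}(\{x\})\,h_j(x,z_E;z_{A_j}).$$

This expression no longer involves $x_{j-1}$. Since $z_{A_j}$ is independent of $z_E$, it equals $2e^K$.

There are at most $5J^2$ inequalities in (a)–(d). By Markov's inequality, except with probability $5J^2e^{-u}$, all of the following hold:

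$$X_0\le d+u,\qquad X_j\le X_i+u\quad(i<j),\qquad Y_j^0+Y_j^1\le X_{j-1}+u,$$

$$X_j\le Y_j^{\sigma_j}+K+\log2+u\quad\text{for every successful block } j.$$

Call block $j$ *lucky* if $Y_j^{\sigma_j}\le Y_j^{1-\sigma_j}$. Both the state $x_{j-1}$ and the densities that define $Y_j^0$ and $Y_j^1$ depend on the bits only through those of earlier blocks. So given the slots, $S$, the internal randomness and the earlier bits, block $j$ is lucky with probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $9J/20$ blocks are lucky, except with probability $e^{-J/200}$.

Suppose that neither exceptional event occurs and that at least $3J/4$ blocks succeed. Then at least $J/5$ blocks are both lucky and successful. For each such block $j$ and every $i<j$,

$$X_j\le\tfrac12(X_{j-1}+u)+K+\log2+u\le\tfrac12X_i+K+\log2+2u.$$

Iterate this inequality along those blocks, and then pass from the last of them to block $J$. Since $2^{J/5}\ge d$ and $u\ge1$, we obtain

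$$V_r=X_J\le2^{-J/5}(d+u)+2K+2\log2+5u\le2K+9u=H.\qquad∎$$

*Proof of Theorem 3.1.* If $V_{\bar r}>H$, then $V_{r-1}\le H<V_r$ for some $1\le r\le\bar r$. A window with at most $J/20$ blocks that are not clean and at most $J/5$ failures has at least $3J/4$ successes. Lemmas A.1–A.3, together with $\bar r\le T$ and $J\le n$, therefore give

$$\Pr[V_{\bar r}>H]\le T\big(2^{-J/40}+2e^{-J/200}+(5J^2+J)e^{-u}\big)\le9n^2Te^{-u}\le\delta .$$

Take $I=I_{\bar r}$. This set is independent of $S$ and has at most $2J\tau=O(\tau\Lambda)$ elements. We have $O_{\bar r}=I^c$ and $y_{\bar r}=w_T$. Apply (5) to the indicator of $\mathcal E$ and average over the schedule. This yields

$$\Pr[(I,w_T,z_{I^c})\in\mathcal E,\ V_{\bar r}\le H]\le e^H\Pr[(I,w_T,\tilde z_{I^c})\in\mathcal E].$$

Adding the last two bounds proves the theorem. ∎

### A.2 Proof of Corollary 3.4

Let $\epsilon=1/(nL(T+1)\Gamma^T)$. The set $\mathcal W$ contains an $\epsilon$-net of size at most $(1+2D/\epsilon)^p\le2^d$. Consider the run that rounds its state to this net at every time congruent to $T$ modulo $\tau$.

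Between consecutive roundings, this run is an algorithm on the net with batch size $\tau$. It is $(\tau,K)$-forgetful with tolerance $q$, as one sees by pushing each $\nu_{U,\zeta}$ forward under the rounding map. The initial partial block lies in window $0$. The proofs of Theorems 3.1 and 3.2 therefore apply to the rounded run.

Give the original and rounded runs the same indices and internal randomness. Their outputs differ by at most $(T+1)\Gamma^T\epsilon=1/(nL)$. All their losses then differ by at most $1/n$, which is absorbed in the bound. ∎

### A.3 Proof of Theorem 4.2

We synchronize two runs by controlling finitely many directions, an idea that goes back to the determining modes of Foias and Prodi [9]. Set

$$s=\Big\lceil\frac{4\log(32D/\rho)}{\gamma\mu}\Big\rceil,\qquad\tau=ms,\qquad\theta=3\gamma\beta,\qquad\epsilon^2=\frac{(\rho/32)^2e^{-\gamma\mu s/2}}{3s}.$$

Note that $\theta\le3/4$. Fix an $\epsilon$-net of $\Pi\mathcal W$ with at most $(1+2D/\epsilon)^{p_0}$ points. Fix also at most $q$ positions and the examples in them.

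Alongside the run $w$ from an arbitrary starting point, we run a copy $\hat w$ from the origin with the same examples and Gaussian vectors. Before each iteration, independently with probability $\theta$, we *correct* the copy by replacing $\Pi\hat w$ with the net point nearest to $\Pi w$.

Consider an iteration in which a fraction $f$ of the batch is fixed. Let $v$ and $v^+$ be the values of $w-\hat w$ before and after the possible correction. Let $v'$ be the difference after the gradient step, before the noise and the projection. By Assumption 1,

$$\langle\nabla R[a]-\nabla R[b],a-b\rangle\ge\mu\|a-b\|^2-\beta\|\Pi(a-b)\|^2 .$$

For a fixed example, smoothness bounds the corresponding inner product below by $-\beta\|a-b\|^2$. Averaging over the fresh examples gives

$$\mathbb E\|v'\|^2\le\big(1+\gamma^2\beta^2-2\gamma(1-f)\mu+2\gamma f\beta\big)\|v^+\|^2+2\gamma\beta\|\Pi v^+\|^2\le c_f\|v^+\|^2+2\gamma\beta\|\Pi v^+\|^2,$$

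where $c_f=1-\gamma\mu+4\gamma\beta f\in[3/4,2]$.

A correction leaves $(I-\Pi)v$ unchanged and makes $\|\Pi v^+\|\le\epsilon$. Averaging over the correction as well, and using $c_f\theta\ge2\gamma\beta$, we get

$$\mathbb E\|v'\|^2\le c_f\big(\|v\|^2-\theta\|\Pi v\|^2+\epsilon^2\big)+2\gamma\beta\big(\|\Pi v\|^2+\epsilon^2\big)\le c_f\|v\|^2+3\epsilon^2 .$$

The common noise and the projection do not increase the distance between the runs.

Over the $s$ iterations, the fractions $f$ sum to at most $q/m\le s/(8\kappa)$. So the product of all the factors $c_f$ is at most $e^{-\gamma\mu s/2}$, and every partial product is at most $e^{\gamma\mu s/2}$. At the last iteration, therefore,

$$\mathbb E\|v'\|^2\le D^2e^{-\gamma\mu s/2}+3s\epsilon^2e^{\gamma\mu s/2}\le(\rho/16)^2 .$$

The total variation distance between $N(a,\rho^2I_p)$ and $N(b,\rho^2I_p)$ is at most $\|a-b\|/(2\rho)$. Hence the final laws of $w$ and $\hat w$ are within $1/32$ in total variation.

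By Markov's inequality, there are at most $M=\lfloor32\theta s\rfloor$ corrections, except with probability $1/32$. For each sequence $c$ of $M$ net points, consider the copy that uses the entries of $c$ for its first $M$ corrections and makes no others. Its final law $\nu_c$ does not depend on the starting point of $w$. When there are at most $M$ corrections, $\hat w$ coincides with one of these copies. Thus (2) holds for $P_{U,\zeta}$, and we may take

$$K=Mp_0\log(1+2D/\epsilon).$$

Since $M=O(\kappa\lambda)$ and $\log(1+2D/\epsilon)=O(\lambda)$, the theorem follows. ∎

### A.4 Proof of Theorem 5.1

**Cases 1 and 2.** Let $\mathcal D$ be uniform on $[N]$, where $N=\tau n^2$. Call the examples in $[n^2]$ *triggers*. Put $k_0=\lceil8n\log n/\tau\rceil$, so that $k_0\le n/10$. Let $k=k_0$ in Case 1 and $k=0$ in Case 2.

A state is a pair $(M,c)$, where $M$ is a list of at most $n$ distinct examples and $c\in\{0,\dots,\tau\}$. Thus $d=O(n\log n)$. The initial state is $(\emptyset,0)$. On reading $z$, the algorithm applies the first applicable rule:

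1. If $z\in M$, set $c=0$.
2. If $c=\tau$ and $z$ is a trigger, truncate $M$ to its first $k$ entries.
3. Append $z$ to $M$ if $|M|<n$, and replace $c$ by $\min(c+1,\tau)$.

*Forgetfulness.* Read $5\tau$ fresh examples from any state. Except with probability $5/n+e^{-4}\le1/16$, rule 1 is never used and a trigger occurs after time $\tau$. At the first such trigger, rule 2 leaves the algorithm in one of at most $(N+1)^k$ states. The time of this trigger does not depend on the starting state.

For each of these states $x$, let $\nu_x$ be the final law of a run that is placed in $x$ at that time, with output $x$ if there is no such trigger. Then (2) holds at time $5\tau$, and we may take $K=k\log(N+1)$.

*Overfitting.* With probability $1-o(1)$, the examples in $S$ are distinct and at most $2n/\tau$ of them are triggers. Fix such a sample. An *attempt* is a stretch of $n^2$ reads. It is *quiet* if its first $2k_0+\tau$ reads contain no trigger. This has probability at least

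$$(1-2/\tau)^{2k_0+\tau}\ge\exp(-Cn\log n/\tau^2).$$

We claim that an attempt ends with $M$ containing all of $S$ with probability $1-o(1)$. In Case 1 the claim is unconditional, and in Case 2 it is conditional on the attempt being quiet.

In both situations, none of the first $k_0$ entries of $M$ is removed during the first $2k_0+\tau$ reads. While $|M|<k_0$, each of these reads appends an entry with probability at least $3/4$. So $|M|\ge k_0$ after $2k_0$ reads, with probability $1-o(1)$. Let $M_0$ be the set of non-triggers among the first $k_0$ entries at that time. Then $|M_0|\ge4n\log n/\tau$.

Any later stretch of $\tau$ reads misses $M_0$ with probability at most $n^{-4}$. With probability $1-o(1)$, no such stretch in the attempt misses it. By induction, $c<\tau$ from time $2k_0+\tau$ onward, so no further truncation occurs. The remaining reads cover $S$ with probability $1-o(1)$. This proves the claim.

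Once $M$ contains all of $S$, it never changes. One attempt therefore suffices in Case 1, and $\exp(O(n\log n/\tau^2))$ attempts suffice in Case 2.

*Realization by SGD.* Assign to the states $x$ points $e_x$ in the unit ball of $\mathbb R^{\lceil d\rceil}$ with pairwise distances at least $1/2$. Such points exist by a volume argument. Let $\psi$ be a smooth radial function with values in $[0,1]$ that equals $1$ near the origin and is supported in the open ball of radius $1/4$. For $x=(M,c)$, let $\chi(x,z)=-1$ if $z\in M$ and $\chi(x,z)=1$ otherwise. Define

$$\ell(w;z)=\frac12+\frac14\sum_x\psi(w-e_x)\Big(\chi(x,z)+\langle e_x-e_{G(x;z)},\,w-e_x\rangle\Big).$$

The summands have disjoint supports, so this loss takes values in $[0,1]$ and is $O(1)$-Lipschitz and $O(1)$-smooth. An SGD step of size $4$ sends $e_x$ to $e_{G(x;z)}$. When $M$ contains all of $S$, the generalization gap is $\frac12(1-n/N)\ge\frac13$.

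**Case 3.** Put

$$\Delta=1+\lceil16n\log n/\tau^2\rceil,\qquad N=n(4\tau)^{2\Delta},\qquad b=4n+\lceil\log_2(n^3N)\rceil .$$

Let $\mathbb F$ be a prime field with $\Delta<|\mathbb F|\le2\Delta$. An example consists of a uniform *label* in $[4n]$ and $N$ uniform *pads* in $\mathbb F^b$, all independent. The state consists of $N$ registers in $\mathbb F^b$, initially zero. Thus $\log d=O(\Delta\log n)=O(n\log^2n/\tau^2)$.

The *codeword* of a set $M\subseteq[4n]$ is its indicator vector, extended by zeros. Let $M(w)$ be the union of all sets whose codewords appear in registers of $w$. The loss is $0$ if the label of the example lies in $M(w)$, and $1$ otherwise.

The batch size is $\tau$. At each iteration, let $M'$ consist of $M(w)$ and the labels in the batch. Each register $g$ independently does the following:

1. With probability $1/2$, it is overwritten by the codeword of $M'$.
2. It draws a uniform sign, a number $a\in\{1,\dots,\Delta\}$ with $\Pr[a=i]\ge2^{-i}$, and $a$ independent uniform positions in the batch.
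3. It adds, with that sign, the sum of the $g$-th pads of the examples in those positions.

*Forgetfulness.* Since $1\le a<|\mathbb F|$, each register adds some pad with a nonzero coefficient. On fresh data the state is therefore exactly uniform after every iteration, and we may take $K=0$.

*Training loss.* Run $n$ phases of $\Delta$ iterations each. There are at most $n^2$ iterations, so $T\le n^3$.

A batch has fewer than $\tau/2$ distinct indices with probability at most $2^\tau(\tau/n)^{\tau/2}\le n^{-8}$. Otherwise, it shares no index with the rest of its phase with probability at most $\exp(-(\Delta-1)\tau^2/(2n))\le n^{-8}$. So with probability $1-o(1)$, every batch shares an index with another batch of its phase.

Within a phase, join two batches if they share an index. This graph has no isolated vertex, so it has a spanning forest of stars, each with at least one edge. For each edge of the forest, let the leaf add the pad of a shared example, and let the center subtract it. These instructions use at most $2\Delta$ pads, and all of them cancel.

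A given register follows these instructions, and is overwritten only in the first iteration of the phase, with probability at least $4^{-\Delta}(2\tau)^{-2\Delta}=n/N$. Except with probability $ne^{-n}$, some register does so in every phase. That register ends the phase holding the codeword written at its start.

Consequently, $M(w_T)$ contains the labels from the first batch of every phase. These $n\tau$ reads cover $S$ with probability $1-o(1)$, and then $R_S[w_T]=0$.

*Test loss.* At every time, each register equals a previously written codeword, possibly the initial zero, plus a linear combination of its $n$ pads. The coefficients depend only on the indices and the internal randomness.

If the coefficients are not all zero, the combination is uniform on $\mathbb F^b$. It is then a difference of two codewords with probability at most $3^{4n}|\mathbb F|^{-b}\le1/(n^3N)$. By a union bound over registers and iterations, this never happens, except with probability $1/n$.

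On that event, every codeword that appears was previously written. By induction, $M(w)$ contains only labels from $S$. Hence $R[w_T]\ge3/4$, which completes the proof. ∎
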